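# Projected reflected gradient steps with memory: optimal orders of convergence for bang-bang variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study monotone variational inequalities on a box in $L^2$ whose solution is bang-bang, as in optimal control and differential games. The operator is Lipschitz from $L^1$ to $L^\infty$ and need not be a gradient or strongly monotone. We give a globally convergent method that uses one projection per operator evaluation and no problem constants. Under the usual measure condition on the switching function, it reaches $L^1$-accuracy $\varepsilon$ in $O(\log(1/\varepsilon))$ evaluations. Suppose in addition that the switching function is $C^2$ near its zeros, which are interior and nondegenerate, and that the operator has at the solution a derivative with a regular kernel and a quadratic remainder. Then the count is $O(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ for a switching hypersurface. For $m$ switching times it is $\log_{\tau_m}\log(1/\varepsilon)+O(1)$, where $\tau_m>1$ solves $\tau^{m+1}=\tau^m+1$. We prove matching lower bounds for all deterministic methods, in the last case up to an additive constant.

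**Keywords:** variational inequalities; inertial projection method; bang-bang control; superlinear convergence; lower bounds

## 1. Introduction

Let $\Omega$ be a finite measure space, $H=L^2(\Omega)$ and $C=\{u\in H:|u|\le1\text{ a.e.}\}$. We write $\|\cdot\|$ for the norm of $H$ and $\|\cdot\|_p$ for that of $L^p$. Given an operator $A$, we consider the variational inequality problem (VIP)

$$\text{find }u^*\in C\text{ such that }\langle Au^*,v-u^*\rangle\ge0\quad\forall v\in C.\tag{1}$$

In optimal control, each evaluation of $A$ costs one state solve and one adjoint solve.

**Assumption 1.1.** The following conditions hold throughout.

(a) $A:H\to L^\infty(\Omega)$ is monotone on $C$, and $\|Au-Av\|_\infty\le L\|u-v\|_1$ for $u,v\in3C$.

(b) VIP (1) has a solution $u^*$ whose *switching function* $\sigma=Au^*$ satisfies $\operatorname{meas}\{|\sigma|\le s\}\le\kappa s$ for all $s>0$.

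Condition (b) is standard in bang-bang control [4]. Our superlinear rates need more regularity.

**Assumption 1.2.** $\Omega\subset\mathbb R^d$ is compact and carries Lebesgue measure. Let $X$ be the space of Lipschitz functions on $\Omega$, with $\|f\|_X=\|f\|_\infty+\operatorname{Lip}f$.

(a) $\sigma\in X$, and $\Gamma=\sigma^{-1}(0)$ is a nonempty subset of the interior of $\Omega$. Moreover, $\sigma$ is $C^2$ near $\Gamma$ and $\nabla\sigma\ne0$ on $\Gamma$.

(b) There is a Lipschitz map $t\mapsto k_t$ from $\Omega$ to $X$ such that, with $Jf=\int_\Omega k_tf(t)\,dt$,

$$\|Au-\sigma-J(u-u^*)\|_X\le L\|u-u^*\|_1^2\quad\forall u\in C.$$

When $d=1$, the set $\Gamma$ consists of finitely many switching times, and we denote their number by $m$.

Izuchukwu and Shehu [6] added inertia to Malitsky's projected reflected gradient method [9]:

$$z_{k+1}=P_C\big(z_k+\theta(z_k-z_{k-1})-\lambda_kA(2z_k-z_{k-1})\big).\tag{2}$$

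For $\theta<1/7$ and nonincreasing adaptive steps, they proved weak convergence, and linear convergence under strong monotonicity. See [16] for a recent parameter-free reflected method. The control problems that motivate [6], however, are not strongly monotone. On the first of them the $L^1$-error of their method can decay as slowly as $1/k$ (Remark 7.2). They close by asking for modifications that allow more inertia and converge faster.

For bang-bang problems in which $A$ is a gradient, gradient projection has sublinear rates [13], and conditional gradient methods converge linearly [5, 8]. Newton's method is faster locally [17], but it needs derivatives and a linear solve at each step.

For equations in $\mathbb R^m$, Wolfe's secant method [18] needs one evaluation per step. Its R-order is at least the root $\tau_m>1$ of

$$\tau^{m+1}=\tau^m+1,$$

provided that the iterates stay uniformly in general position [12, Section 11.3]. The method does not ensure this, and its order depends on it [7].

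**Question.** How fast can a method with one evaluation and one projection per step solve a bang-bang VIP, and can any other method be faster?

We answer with a single method, Algorithm 2. The table gives the number of evaluations needed for $L^1$-accuracy $\varepsilon$ as $\varepsilon\to0$. The constants depend on the problem.

| Hypotheses | Algorithm 2 | Any deterministic method, on some problem |
|---|---|---|
| 1.1 | $O(\log\frac1\varepsilon)$ | $\Omega(\log\frac1\varepsilon)$ |
| 1.1, 1.2, $d\ge2$ | $O(\log\frac1\varepsilon/\log\log\frac1\varepsilon)$ | $\Omega(\log\frac1\varepsilon/\log\log\frac1\varepsilon)$ |
| 1.1, 1.2, $d=1$ | $\log_{\tau_m}\log\frac1\varepsilon+O(1)$ | $\log_{\tau_m}\log\frac1\varepsilon-O(1)$ |

The contributions are the following.

- We determine the optimal order of convergence for this class of VIPs with $m$ switching times. It is exactly $\tau_m$, where $\tau_1\approx1.618$, $\tau_2\approx1.466$ and $\tau_3\approx1.380$.
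- The order is attained from every starting point, with no general-position hypothesis. The method computes no derivatives and no switching times, and it does not know $m$.
- The same method is optimal in the other two regimes. Its global phase is a restarted form of (2), which converges linearly under Assumption 1.1 for every $\theta\in[0,1)$.

Section 2 collects basic estimates and Section 3 states the method. Sections 4 and 5 prove the linear and superlinear rates, and Section 6 proves the lower bounds. Section 7 treats optimal control and Section 8 concludes.

## 2. Preliminaries

The letter $c$ denotes positive constants that may change from line to line. In Sections 2 and 4 they depend only on $L$, $\kappa$ and $\theta$.

The projection $P_C$ is pointwise truncation, and $x=P_Cw$ satisfies

$$\langle x-w,x-v\rangle\le0\quad\forall v\in C.\tag{3}$$

By (1), $u^*=-\operatorname{sign}\sigma$. For $u\in C$ put

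$$g(u)=\langle\sigma,u-u^*\rangle=\int_\Omega|\sigma||u-u^*|,\qquad V(u)=\max_{v\in C}\langle Au,u-v\rangle=\langle Au,u\rangle+\|Au\|_1.$$

**Lemma 2.1.** *For $u,v\in C$ and $s>0$:*

(i) $\|u-u^*\|_1^2\le8\kappa g(u)$;

(ii) $\|u-v\|_1\le\sqrt{\kappa s}\,\|u-v\|+(g(u)+g(v))/s$;

(iii) $g(u)\le V(u)\le(1+4\kappa L)^2g(u)$.

*In particular, $u^*$ is the only solution of (1).*

*Proof.* Split $\Omega$ into $\{|\sigma|\le s\}$ and its complement. This gives (ii). It also gives $\|u-u^*\|_1\le2\kappa s+g(u)/s$, and minimizing over $s$ yields (i).

By monotonicity, $V(u)\ge\langle Au,u-u^*\rangle\ge g(u)$. With $a=\|u-u^*\|_1$ and $b=\|v-u^*\|_1$, part (i) gives

$$\langle Au,u-v\rangle\le g(u)-\frac{b^2}{8\kappa}+La(a+b)\le g(u)+(L+2\kappa L^2)a^2.$$

Applying (i) again proves (iii). ∎

**Definition 2.2.** Let $p\in L^\infty$, $\delta\in(0,1]$ and $\hat x\in C$. The *record generated by $(p,\delta)$* consists of

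$$x=P_C(\hat x-\delta^{-2}p),\qquad Ax,\qquad r=Ax-p,\qquad\rho=\|r\|_\infty+\delta.$$

A record costs one projection and one evaluation. In the analysis we also write $e=p-\sigma$.

**Lemma 2.3.** *Every record has $x=-\operatorname{sign}p$ where $|p|\ge2\delta^2$, and hence $x=u^*$ where $|\sigma|>\|e\|_\infty+2\delta^2$. Moreover,*

$$\|x-u^*\|_1+\|e\|_\infty\le c\rho,\qquad\rho\le c(\|e\|_\infty+\delta).\tag{4}$$

*Proof.* The first assertion holds because $|\hat x|\le1$. It gives $\|x-u^*\|_1\le2\kappa(\|e\|_\infty+2\delta)$. Since $\|r+e\|_\infty\le L\|x-u^*\|_1$, the second inequality in (4) follows.

By (3), $\langle p,x-u^*\rangle\le2\delta^2\|x-u^*\|_1$. Hence

$$g(x)\le\langle Ax,x-u^*\rangle\le2\rho\|x-u^*\|_1.$$

Lemma 2.1(i) gives $\|x-u^*\|_1\le16\kappa\rho$, and then $\|e\|_\infty\le(1+16\kappa L)\rho$. ∎

## 3. Proposed method

### 3.1. Derivation from the reflected gradient step

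For affine $A$ and $\theta=0$, iteration (2) moves along the combination $2Az_k-Az_{k-1}$ of past values. We replace the coefficients $(2,-1)$ by coefficients fitted to the whole history, and we let the step size tend to infinity.

Fitting by least squares is Anderson's idea [1], and regularized versions appear in [15]. Two choices are specific to our method.

- The residuals are fitted only on a thin layer where the best available switching function is small. On this layer, monotonicity prevents the fit from stagnating.
- Each coefficient is weighted in the penalty by the square of its record's $\rho$, which is the size of that record's linearization error. This replaces the general-position hypothesis.

A restarted form of (2) provides global convergence. Restarting under a growth condition is a familiar device; see [14].

### 3.2. The algorithms

**Algorithm 1 (Restarted inertial projected reflected gradient method).** Choose $x_0\in C$ and $\theta\in[0,1)$. Set $z=x_0$ and $M=1$. While $V(z)>0$, perform the following stage.

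1. Starting from $z_{-1}=z_0=z$, take $M$ steps of (2) with the constant step size $\lambda=(MV(z))^{-1/2}$.
2. Let $\bar z=\frac1M\sum_{k=1}^Mz_k$. If $V(\bar z)\le V(z)/4$, replace $z$ by $\bar z$. Otherwise double $M$.

**Algorithm 2 (Projected reflected gradient method with memory).** Initialize Algorithm 1 and start with no records. For $n=1,2,\dots$, do the following, generating records with $\hat x=x_{n-1}$.

1. If no stored record has $\rho\le2^{-n}$, resume Algorithm 1 until $V(z)\le4^{-n}$. Then store the record generated by $(Az,2^{-n})$ under the label $n'$.
2. Let $I_n$ be the set of stored labels, and let $b\in I_n$ minimize $\rho_b$. Put $s_n=n\rho_b$ and
$$\Omega_n=\{|Ax_b|\le s_n\},\qquad\|f\|_{(n)}^2=\frac1{s_n}\int_{\Omega_n}f^2.$$
Compute the minimizer $\alpha$ and the value $v_n>0$ in
$$v_n^2=\min\Big\{\Big\|\sum_{i\in I_n}\alpha_ir_i\Big\|_{(n)}^2+n^4\sum_{i\in I_n}\alpha_i^2\rho_i^4\ :\ \sum_{i\in I_n}\alpha_i=1\Big\}.\tag{5}$$
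3. Put $p_n=\sum_{i\in I_n}\alpha_iAx_i$ and $\delta_n=\min\{1,v_n\}$. Store the record generated by $(p_n,\delta_n)$ under the label $n$. Its point is
$$x_n=P_C(x_{n-1}-\delta_n^{-2}p_n).$$

At any time, the output is the stored point with the least $\rho$.

**Remark 3.1.** A stage of Algorithm 1 costs $M$ projections and $M$ evaluations, because $Az$ is already known. Apart from $Ax_0$, both algorithms therefore use one projection per evaluation. Problem (5) is a linear least squares problem with at most $2n$ unknowns.

## 4. Linear convergence results

This section uses only Assumption 1.1.

**Lemma 4.1.** *There is $M_0=M_0(L,\kappa,\theta)$ such that every stage of Algorithm 1 with $M\ge M_0$ ends with $V(\bar z)\le V(z)/4$.*

*Proof.* Write $d_k=z_k-z_{k-1}$, $y_k=z_k+d_k$, $g_k=g(z_k)$ and $h_k=\|z_k-u^*\|^2$. By (3),

$$\langle d_{k+1}-\theta d_k+\lambda Ay_k,\,z_{k+1}-v\rangle\le0\quad\forall v\in C.$$

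Take $v=u^*$ and use $\langle Az_{k+1},z_{k+1}-u^*\rangle\ge g_{k+1}$. Expanding the inner products gives

$$h_{k+1}-h_k-\theta(h_k-h_{k-1})+2\lambda g_{k+1}\le2\|d_k\|^2+2\lambda L\|d_{k+1}-d_k\|_1\|z_{k+1}-u^*\|_1.\tag{6}$$

Taking $v=z_k$ gives

$$\|d_{k+1}\|^2-\theta\langle d_k,d_{k+1}\rangle+\lambda(g_{k+1}-g_k)\le\lambda L\|y_k-u^*\|_1\|d_{k+1}\|_1.\tag{7}$$

For $n\le M$ define

$$G_n=\lambda\sum_{k=0}^ng_k,\quad D_n=\sum_{k=1}^n\|d_k\|^2,\quad E_n=\lambda\sum_{k=1}^n\|d_k\|_1^2,\quad B=h_0+\lambda g_0.$$

Sum (7) and (6) over $0\le k<n$. Lemma 2.1(i) and the Cauchy–Schwarz inequality yield

$$(1-\theta)D_n\le B+c\sqrt{G_nE_n},\qquad h_n-\theta h_{n-1}+2G_n\le2B+2D_n+c\sqrt{G_nE_n}.$$

Also $h_n-\theta h_{n-1}\ge-\|d_n\|^2/(1-\theta)$. By Young's inequality,

$$G_n+D_n\le c_1(B+E_n).$$

Lemma 2.1(ii) with $s=1/(4c_1\kappa\lambda)$ gives

$$E_n\le2\kappa s\lambda D_n+8\lambda s^{-2}\sum_{k=0}^ng_k^2\le\frac{D_n}{2c_1}+c\lambda G_n^2.$$

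Thus $G_n+D_n\le c(B+\lambda G_n^2)$.

Next, (7) with $k=n-1$ and Lemma 2.1(i) show that

$$\lambda g_n\le\lambda g_{n-1}+\|d_{n-1}\|^2+c\lambda(\sqrt{g_{n-1}}+\sqrt{g_{n-2}})(\sqrt{g_n}+\sqrt{g_{n-1}}).$$

It follows that $G_n\le c(G_{n-1}+D_{n-1})$. Hence there are $c_2,c_3\ge1$ with

$$G_n+D_n\le c_2B+c_3\lambda(G_{n-1}+D_{n-1})^2.$$

Since $G_0+D_0\le B$, induction gives $G_M+D_M\le2c_2B$ whenever $4c_2c_3\lambda B\le1$.

Now $h_0\le2\|z-u^*\|_1$, so Lemma 2.1 gives $B\le c\sqrt{V(z)}$ and $\lambda B\le c/\sqrt M$. The condition therefore holds for large $M$, and then

$$V(\bar z)\le cg(\bar z)\le\frac{cG_M}{\lambda M}\le\frac{cV(z)}{\sqrt M}.\qquad∎$$

**Theorem 4.2.** *Suppose that Assumption 1.1 holds and $\theta\in[0,1)$. There is $c=c(L,\kappa,\theta)$ with the following properties.*

(i) *Algorithm 1 reaches $V(z)\le\varepsilon^2$, and hence $\|z-u^*\|_1\le\sqrt{8\kappa}\,\varepsilon$, within $c(1+\log_+(V(x_0)/\varepsilon^2))$ evaluations.*

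(ii) *The first $n$ iterations of Algorithm 2 use at most $c(n+\log_+V(x_0))$ evaluations. The record $b$ chosen in iteration $n$ satisfies*

$$\rho_b+\|x_b-u^*\|_1\le c2^{-n}.\tag{8}$$

*Proof.* By Lemma 4.1, $M$ never exceeds $2M_0$, and the unsuccessful stages cost at most $2M_0$ evaluations in total. Each successful stage divides $V$ by at least four. This proves (i) and the count in (ii).

If Step 1 is skipped, then $\rho_b\le2^{-n}$. Otherwise $\|e_{n'}\|_\infty\le L\|z-u^*\|_1\le c2^{-n}$. In both cases (4) gives (8). ∎

## 5. Superlinear convergence results

In this section Assumptions 1.1 and 1.2 hold. Constants, and the meaning of "large $n$", may depend on the problem, on $\theta$ and on $x_0$.

Let $dS$ be surface measure on $\Gamma$, which is counting measure if $d=1$. Let $\nu=\nabla\sigma/|\nabla\sigma|$. Near $\Gamma$ we use tubular coordinates $t=\gamma+h\nu(\gamma)$, in which

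$$dt=(1+O(|h|))\,dh\,dS(\gamma),\qquad\sigma(t)=|\nabla\sigma(\gamma)|h+O(h^2).\tag{9}$$

By compactness, $\operatorname{dist}(t,\Gamma)\le c|\sigma(t)|$ on $\Omega$. Define

$$d\mu=\frac{2\,dS}{|\nabla\sigma|},\qquad Z=L^2(\Gamma,\mu),\qquad Tf=\int_\Gamma k_\gamma f(\gamma)\,d\mu(\gamma).$$

We write $(\cdot,\cdot)_Z$ and $|\cdot|_Z$ for the inner product and norm of $Z$, and restrict functions in $X$ to $\Gamma$ when needed. The operator $T:Z\to X$ is bounded. Assumption 1.2(b) also gives

$$\|Au-\sigma\|_X\le c\|u-u^*\|_1\quad\forall u\in C.\tag{10}$$

In particular, $p_i\in X$ for every record of Algorithm 2.

The weight $2/|\nabla\sigma|$ is known from the differentiation of the sign function [3, 17]. We need the following quantitative form.

**Lemma 5.1.** *We have $(Tf,f)_Z\ge0$ for all $f\in Z$. Every record with $p\in X$ satisfies*

$$Ax-\sigma=-Te+\omega,\qquad\|\omega\|_X\le c\rho(\rho+\|e\|_X).\tag{11}$$

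*Proof.* Let $u,v\in C$. Apply monotonicity to $u^*+s(u-u^*)$ and $u^*+s(v-u^*)$, divide by $s^2$, and let $s\downarrow0$. This gives $\langle Jf,f\rangle\ge0$ on $C-C$, and hence on $L^\infty$. The kernel $k_t(t')$ is jointly continuous and $\Gamma$ is interior. Mollifying the measure $f\mu$ therefore proves the first assertion.

By (4) and (10), $\|\omega\|_X\le c\rho$. So it suffices to prove (11) for small $\rho$.

Put $h_0(\gamma)=-e(\gamma)/|\nabla\sigma(\gamma)|$. By Lemma 2.3, we can take $\ell=c\rho$ so that $|h_0|\le\ell$ and $x=u^*$ outside the tube $|h|\le\ell$. Assumption 1.2(b) and (9) give, in $X$,

$$Ax-\sigma=\int_\Gamma k_\gamma\int_{-\ell}^{\ell}(x-u^*)(\gamma+h\nu)\,dh\,dS+O(\rho^2).$$

Let $\Delta=\rho(\rho+\|e\|_X)$. On each normal segment,

$$u^*=-\operatorname{sign}h,\qquad p=|\nabla\sigma(\gamma)|(h-h_0)+O(\Delta).$$

Since $\delta^2\le\Delta$, Lemma 2.3 shows that $x=-\operatorname{sign}(h-h_0)$ outside an interval of length $O(\Delta)$. The inner integral is thus $2h_0+O(\Delta)$, which proves (11). ∎

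For a finitely supported coefficient vector $a$, define

$$W_n(a)=n^2\Big(\sum_i a_i^2\rho_i^4\Big)^{1/2},\qquad q_n(a)=\Big(\Big|\sum_i a_ir_i\Big|_Z^2+W_n(a)^2\Big)^{1/2}.$$

Let $\tilde q_n(a)$ be the same expression with $\|\cdot\|_{(n)}$ in place of $|\cdot|_Z$. Problem (5) minimizes $\tilde q_n$.

Bars will denote combinations with the coefficients $\alpha$ from (5), for example $\bar r=\sum_i\alpha_ir_i$. Since $\sum_i\alpha_i=1$, identity (11) gives

$$e_n=\bar e+\bar r=-T\bar e+\bar\omega,\qquad r_n=-T\bar r-\bar\omega+\omega_n.\tag{12}$$

**Lemma 5.2.** *All records satisfy $\|e_i\|_X+\|r_i\|_X\le c\rho_i$. For large $n$,*

$$v_n\le\rho_n\le cv_n\le c2^{-n},\qquad\|\bar\omega\|_X\le cn^{-3/2}v_n,\tag{13}$$

*and $|\tilde q_n(a)-q_n(a)|\le cn^{-1/2}q_n(a)$ for all $a$ supported on $I_n$.*

*Proof.* We have $\|Ax_b-\sigma\|_\infty\le cs_n/n$. Hence $\Omega_n$ lies between the sets $\{|\sigma|\le(1\pm c/n)s_n\}$. Also $s_n\le cn2^{-n}$ by (8).

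For large $n$, it follows from (9) that $\Omega_n$ lies in a tube $|h|\le cs_n$ and meets each normal segment in a set of length $2s_n|\nabla\sigma|^{-1}(1+O(1/n))$. Replacing $f(\gamma+h\nu)$ by $f(\gamma)$ gives

$$\big|\|f\|_{(n)}-|f|_Z\big|\le\frac cn|f|_Z+cs_n\|f\|_X\quad\forall f\in X.\tag{14}$$

Moreover, $\operatorname{meas}\Omega_n\le cs_n$. Testing (5) with the single record $b$ gives

$$v_n\le c\rho_b+n^2\rho_b^2\le c2^{-n}.$$

So $v_n=\delta_n\le\rho_n$ for large $n$.

Put $K_n=\max\{1,\max_{i\in I_n}\|e_i\|_X/\rho_i\}$. For $i\in I_n$ we have

$$\|r_i\|_X\le cK_n\rho_i,\qquad\|\omega_i\|_X\le cK_n\rho_i^2,\qquad s_n\le n\rho_i.$$

Since $|I_n|\le2n$, also $\sum_i|a_i|\rho_i^2\le cn^{-3/2}W_n(a)$. Therefore $\|\bar\omega\|_X\le cK_nn^{-3/2}v_n$. For $f=\sum_ia_ir_i$, estimate (14) becomes

$$\big|\|f\|_{(n)}-|f|_Z\big|\le\frac cn|f|_Z+cK_nn^{-1/2}W_n(a).\tag{15}$$

In particular, $|\bar r|_Z\le c(1+K_nn^{-1/2})v_n$ for large $n$.

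By (12), $(I+T)\bar e=\bar\omega-\bar r$. Positivity of $T$ gives $|\bar e|_Z\le|\bar r|_Z+|\bar\omega|_Z$. Using (12) again,

$$\|e_n\|_X\le c(1+K_nn^{-1/2})v_n.\tag{16}$$

A record from Step 1 satisfies $\|e_{n'}\|_X\le c2^{-n}\le c\rho_{n'}$ by (10). Consequently,

$$K_{n+1}\le\max\{K_n,\ c+cK_nn^{-1/2}\}\le\max\{K_n,2c\}$$

for large $n$, where neither $c$ nor the threshold depends on $K_n$. Thus $(K_n)$ is bounded. The remaining claims follow from (15), (16) and (4). ∎

The next lemma bounds the accumulated progress by a Gram determinant. Nearly dependent residuals, which are the difficulty for the secant method, only make this determinant smaller. Determinants play a related role in Moret's analysis of GMRES for linear equations [10].

**Lemma 5.3.** *There is $n_0$ with the following property. For $n_0\le l\le N$, let $\mathcal G$ be the Gram matrix in $Z$ of $r_l/\rho_l,\dots,r_N/\rho_N$. Then*

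$$\rho_{N+1}\le c^N\det\big(\mathcal G+N^4\operatorname{diag}(\rho_l^2,\dots,\rho_N^2)\big)^{1/2}.\tag{17}$$

*Proof.* Fix a large $n$. Let $\mathbf 1_i$ be orthonormal vectors indexed by the labels, and set

$$\xi_i=(r_i,\ n^2\rho_i^2\mathbf 1_i)\in Z\oplus\ell^2.$$

Then $q_n(a)=\|\sum_ia_i\xi_i\|$. Let $\xi^*=\sum_{i\in I_n}\alpha_i^*\xi_i$ be the point of least norm in the affine hull of $\{\xi_i:i\in I_n\}$. Write $v_n^*=\|\xi^*\|>0$ and $r^*=\sum_i\alpha_i^*r_i$. Then

$$\langle\xi^*,\xi_i\rangle=(v_n^*)^2\quad\forall i\in I_n.\tag{18}$$

By Lemma 5.2, both $v_n$ and $q_n(\alpha)$ equal $(1+o(1))v_n^*$. Pythagoras' theorem gives

$$|\bar r-r^*|_Z^2\le q_n(\alpha-\alpha^*)^2=q_n(\alpha)^2-(v_n^*)^2=o\big((v_n^*)^2\big).$$

Also $\|\omega_n\|_X\le c\rho_n^2=o(v_n^*)$. Hence (12) and (13) give $r_n=-Tr^*+o(v_n^*)$ in $Z$. Since $|r^*|_Z\le v_n^*$ and $T$ is positive, for large $n$ we obtain

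$$\langle\xi^*,\xi_n\rangle=(r^*,r_n)_Z\le\tfrac12(v_n^*)^2.\tag{19}$$

Let $\zeta=\xi_n+\sum_{i\in I_n}a_i\xi_i$ be the component of $\xi_n$ orthogonal to $\operatorname{span}\{\xi_i:i\in I_n\}$. From $\langle\xi^*,\zeta\rangle=0$, (18) and (19), we get $1+\sum_ia_i\ge\frac12$. Thus $\zeta/(1+\sum_ia_i)$ is an affine combination of norm at most $2\|\zeta\|$.

Since $I_{n+1}\supset I_n\cup\{n\}$ and $q_{n+1}\le4q_n$, it follows that

$$\rho_{n+1}\le cv_{n+1}^*\le c\|\zeta\|.$$

Now let $l\le n\le N$ and put $\eta_i=(r_i/\rho_i,\ N^2\rho_i\mathbf 1_i)$. Shrinking the span, or replacing the weight $n^2$ by $N^2$, can only increase the distance $\|\zeta\|$. Therefore

$$\rho_{n+1}/\rho_n\le c\operatorname{dist}\big(\eta_n,\operatorname{span}\{\eta_l,\dots,\eta_{n-1}\}\big).$$

Multiply these inequalities over $n=l,\dots,N$. The product of the distances is the square root of the Gram determinant of $\eta_l,\dots,\eta_N$. Since $\rho_l\le1$ for large $n_0$, this is (17). ∎

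**Theorem 5.4.** *Suppose that Assumptions 1.1 and 1.2 hold, $x_0\in C$ and $\theta\in[0,1)$. Then Step 1 of Algorithm 2 is executed only finitely often, so $n$ iterations cost $n+O(1)$ evaluations and projections. There are constants $c$ and $n_1$ such that, for all large $n$:*

(i) *if $d=1$ and $\Gamma$ has $m$ points, then $\|x_n-u^*\|_1\le c\exp(-\tau_m^{\,n-n_1})$;*

(ii) *if $d\ge2$, then $\|x_n-u^*\|_1\le(c/n)^{n/(d-1)}$.*

*The output after $n$ iterations satisfies the same bounds.*

*Proof.* By (4), it suffices to prove the bounds for $\rho_n$. They imply $\rho_n\le2^{-n-1}$ for large $n$, so Step 1 is eventually always skipped.

(i) Put $a_n=-\log\rho_n$ and $\tau=\tau_m$. By (13), we may assume that $a_n\ge n/2+1$ for $n\ge n_0$. With $l=n_0$, the determinant in (17) equals

$$\sum_{S\subset\{n_0,\dots,N\}}\det\mathcal G_S\prod_{n\notin S}N^4\rho_n^2,$$

where $\mathcal G_S$ is a principal submatrix and $n$ ranges over $\{n_0,\dots,N\}$. Since $\dim Z=m$, these minors vanish for $|S|>m$. The others are bounded. Hence

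$$a_{N+1}\ge\min_{|S|\le m}\sum_{n\notin S}a_n-c_0N\log N.\tag{20}$$

Choose $n_1\ge n_0+m$ so that

$$\sum_{n=n_0}^{N-m}\frac n2-c_0N\log N-1\ge\frac{N+1}2\quad\forall N\ge n_1.$$

We claim that $a_n\ge b_n:=n/2+\tau^{n-n_1}$ for all $n\ge n_0$. This is clear for $n\le n_1$. Suppose that it holds up to some $N\ge n_1$. Since $(b_n)$ is positive and increasing, the minimum in (20) is at least $\sum_{n=n_0}^{N-m}b_n$. Using $\tau-1=\tau^{-m}$, we find

$$\sum_{n=n_0}^{N-m}\tau^{n-n_1}=\tau^{N+1-n_1}-\tau^{n_0+m-n_1}\ge\tau^{N+1-n_1}-1.$$

So (20) gives $a_{N+1}\ge b_{N+1}$, which proves the claim.

(ii) Take $N$ large, $l=\lceil\sqrt N\rceil$ and $M=N-l+1$. By (13), $N^2\rho_n\le1/N$ for $n\ge l$.

For $1\le j\le N$, partition $\Gamma$ into at most $j$ sets of diameter at most $cj^{-1/(d-1)}$. The functions $r_n/\rho_n$ are bounded in $X$. Approximating them by piecewise constants shows that $\eta_l,\dots,\eta_N$ all lie within $cj^{-1/(d-1)}$ of one subspace of dimension at most $j$.

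Let $\varsigma_1\ge\dots\ge\varsigma_M$ be the singular values of the operator with columns $\eta_l,\dots,\eta_N$. Then

$$\varsigma_1^2\le cN,\qquad\sum_{i>j}\varsigma_i^2\le cNj^{-2/(d-1)}.$$

Taking $j=\lfloor i/2\rfloor$ gives $\varsigma_i^2\le cNi^{-1-2/(d-1)}$. By (17),

$$\rho_{N+1}\le c^N\prod_{i=1}^M\varsigma_i\le c^N(N^M/M!)^{1/2}(M!)^{-1/(d-1)}.$$

Since $M!\ge e^{-N}N^M\ge c^{-N}N^N$, the right side is at most $c^NN^{-N/(d-1)}$. ∎

## 6. Optimality of the rates

Take $\Omega=[0,1]^d$. A *deterministic method* chooses its $n$th query $u_n\in H$ and an output $\hat u_n\in H$ as arbitrary functions of $Au_1,\dots,Au_{n-1}$. It may use any number of projections and any amount of computation.

**Theorem 6.1.** *Fix a deterministic method. In each case below there are a constant $c$ and an operator $A$, monotone on $H$ and satisfying Assumption 1.1, for which the stated bound holds for all $n\ge1$.*

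(i) *For any $d$: $\|\hat u_n-u^*\|_1\ge e^{-cn}$.*

(ii) *For $d\ge2$: $A$ is affine and satisfies Assumption 1.2, and $\|\hat u_n-u^*\|_1\ge(n+1)^{-cn}$.*

(iii) *For $d=1$ and any $m\ge1$: $A$ satisfies Assumption 1.2 with $m$ switching times, and $\|\hat u_n-u^*\|_1\ge\exp(-c\tau_m^{\,n})$.*

The proof builds $A$ while the method runs. Part (i) uses the classical bisection adversary, and part (ii) a chain in the style of Nemirovsky [11]. Adversary bounds on the order of scalar root-finding go back to [2].

*Proof.* **A common construction.** Let $\Gamma_0$ be a set of $m$ interior points if $d=1$. If $d\ge2$, let it be the smooth boundary of an interior convex body with a flat face. Let $\sigma_0$ be smooth, vanish exactly on $\Gamma_0$, and equal $2h$ in tubular coordinates near $\Gamma_0$. Put $\bar u=-\operatorname{sign}\sigma_0$.

Choose smooth functions $\psi_j$ that are orthonormal in $L^2(\Gamma_0,dS)$ and constant along normals in a fixed neighbourhood of $\Gamma_0$. For $d=1$ there are $m$ of them. For $d\ge2$, take infinitely many disjoint bumps on the flat face, of widths proportional to $j^{-2}$, so that $\|\psi_j\|_{C^2}\le cj^c$.

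Let $\eta$ lie in the $C^2$-closure of their span and have small $C^2$-norm. Then $\sigma_0-\eta$ satisfies Assumption 1.2(a), and hence the measure condition in Assumption 1.1(b). Its zero set is $h=\eta(\gamma)/2$. For $u_\eta=-\operatorname{sign}(\sigma_0-\eta)$, integration along normals gives

$$\langle\psi_j,u_\eta-\bar u\rangle=\int_{\Gamma_0}\psi_j\eta\,dS.\tag{21}$$

In (i) and (iii) we use the operator

$$Au=\sigma_0+\sum_jF_j(Ku)\psi_j,\qquad Ku=(\langle\psi_j,u-\bar u\rangle)_j,\tag{22}$$

with one index $j$ in (i) and $m$ indices in (iii). If $F$ is monotone and Lipschitz, then $A$ is monotone on $H$ and satisfies Assumption 1.1(a). If $F$ is also $C^2$, then Assumption 1.2(b) holds.

Suppose that $\xi^*$ is a small zero of $\Phi=\mathrm{id}+F$, and let $\eta=\sum_j\xi_j^*\psi_j$. By (21), $Ku_\eta=\xi^*$ and $Au_\eta=\sigma_0-\eta$. Thus $u^*=u_\eta$. Writing $q_n=Ku_n$ and $o_n=K\hat u_n$, it suffices to bound $|o_n-\xi^*|$ from below. Below, $\epsilon>0$ is a small fixed number.

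**(i)** We maintain an open interval $(a-\ell,a+\ell)$ outside which $\Phi$ is already defined, with $\Phi(a\pm\ell)=\pm2\ell$. Initially $a=0$, $\ell=\epsilon$, and $\Phi(\xi)=2\xi$ outside the interval.

Given $q_n$ and $o_n$, consider the three disjoint open intervals of half-length $\ell/9$ centred at $a$ and $a\pm2\ell/9$. One of them contains neither point, and we take it as the new interval. Set $\Phi=\pm2\ell/9$ at its ends and interpolate linearly on the two remaining pieces. The slopes lie in $[8/5,8/3]$, and $\Phi(q_n)$ is now determined.

In the limit, $F=\Phi-\mathrm{id}$ is monotone and Lipschitz. The zero $\xi^*$ lies within a quarter of the half-length from each centre. Hence $|o_n-\xi^*|\ge\frac34\epsilon9^{-n}$.

**(ii)** After seeing $u_n$ and $\hat u_n$, choose $w_n\in\operatorname{span}\{\psi_1,\dots,\psi_{3n}\}$ with the following properties:

- $w_1,\dots,w_n$ are orthonormal in $L^2(\Gamma_0,dS)$;
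- the functional $\ell_n(u)=\langle w_n,u-\bar u\rangle$ vanishes at $u_j$ and $\hat u_j$ for all $j\le n$.

Apart from normalization, these are $3n-1$ homogeneous linear conditions, so $w_n$ exists. It satisfies $\|w_n\|_{C^2}\le cn^c$. Put $\beta_n=\epsilon(n+1)^{-\varrho}$ with $\varrho$ large, and define

$$Au=\sigma_0+\beta_0w_1+\sum_{n\ge1}\beta_n\big(\ell_n(u)w_{n+1}-\ell_{n+1}(u)w_n\big).$$

The value $Au_n$ involves only $w_1,\dots,w_n$, so the construction is consistent. The linear part of $A$ is skew. For large $\varrho$, its kernel series converges in the norm required by Assumption 1.2(b).

By the contraction principle, there are $t_n\in[\beta_{n-1}/2,\beta_{n-1}]$ with $t_n=\beta_{n-1}/(1+\beta_nt_{n+1})$ for all $n\ge1$. Put $\xi_0=1$ and $\xi_n=(-1)^nt_1\cdots t_n$. Then

$$\xi_n+\beta_{n-1}\xi_{n-1}-\beta_n\xi_{n+1}=0.$$

The function $\eta=\sum_{n\ge1}\xi_nw_n$ has $C^2$-norm at most $c\epsilon$. By (21), $\ell_n(u_\eta)=\xi_n$. Hence $Au_\eta=\sigma_0-\eta$ and $u^*=u_\eta$. Since $\ell_n(\hat u_n)=0$,

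$$\|\hat u_n-u^*\|_1\ge|\xi_n|/\|w_n\|_\infty\ge(n+1)^{-cn}.$$

**(iii)** Let $\epsilon\le1/10$. Define $R_n=1$ for $n\le0$ and

$$R_{n+1}=\epsilon2^{-n}R_nR_{n-m}\quad(n\ge0).$$

We construct maps $\Phi_n:\mathbb R^m\to\mathbb R^m$, zeros $\xi_n$ of $\Phi_n$, and affine hyperplanes $\Pi_n$. Start with $\Phi_0=2\,\mathrm{id}$, $\xi_0=0$, and any $\Pi_0$ at distance $1$ from the origin.

Given $q_{n+1}$ and $o_{n+1}$, let $\Pi_{n+1}$ contain the last $m$ of the points $q_1,\dots,q_{n+1}$, or all of them if there are fewer. Consider $\xi_n$ and its two translates by $2R_{n+1}$ along the normal of $\Pi_{n+1}$. At most one of these three points is at distance less than $R_{n+1}$ from $\Pi_{n+1}$, and at most one from $o_{n+1}$. Let $\xi_{n+1}$ be a remaining point.

Since $R_{j+1}\le R_j/10$, these choices ensure that

$$\operatorname{dist}(\xi_l,\Pi_j)\ge\tfrac79R_j,\qquad|\xi_l-o_j|\ge\tfrac79R_j\qquad(l\ge j\ge1).\tag{23}$$

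The first inequality also holds for $j=0$.

Fix a smooth $\chi$ equal to $1$ on the ball of radius $1/4$ and supported in the ball of radius $1/2$. Let $\ell_n$ now denote the signed distance to $\Pi_n$. Set

$$\varphi_n(\xi)=\tanh\Big(\frac{\ell_n(\xi)}{R_{n-m}}\Big)\,\chi\Big(\frac{\xi-\xi_n}{R_{n-m}}\Big),\qquad\Phi_{n+1}=\Phi_n-\frac{\varphi_n}{\varphi_n(\xi_{n+1})}\,\Phi_n(\xi_{n+1}).$$

Then $\Phi_{n+1}(\xi_{n+1})=0$. We answer query $n+1$ using $F=\Phi_{n+1}-\mathrm{id}$ in (22).

All earlier answers remain valid. Indeed, the first factor of $\varphi_n$ vanishes at $q_j$ for $n-m<j\le n$. The second vanishes at $q_j\in\Pi_j$ for $j\le n-m$, by (23).

Furthermore,

$$\|\varphi_n\|_{C^2}\le cR_{n-m}^{-2},\qquad|\varphi_n(\xi_{n+1})|\ge\frac{R_n}{2R_{n-m}}.$$

As long as $\Phi_n$ is $3$-Lipschitz, we have $|\Phi_n(\xi_{n+1})|\le6R_{n+1}$, and so

$$\|\Phi_{n+1}-\Phi_n\|_{C^2}\le\frac{cR_{n+1}}{R_nR_{n-m}}=c\epsilon2^{-n}.$$

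For small $\epsilon$, induction gives $\|\Phi_n-2\,\mathrm{id}\|_{C^2}\le1$ for all $n$. The limit $\Phi$ is therefore $C^2$, and $F=\Phi-\mathrm{id}$ is monotone and Lipschitz. The point $\xi^*=\lim\xi_n$ is a zero of $\Phi$ with $|\xi^*|\le3\epsilon$. By (23), $|o_n-\xi^*|\ge\frac79R_n$.

Finally, $a_n=-\log R_n$ satisfies $a_{n+1}\le a_n+a_{n-m}+c(n+1)$. By the definition of $\tau_m$, the numbers $B_n=\max_{j\le n}a_j\tau_m^{-j}$ satisfy

$$B_{n+1}\le B_n+c(n+1)\tau_m^{-n-1}.$$

They are bounded, so $R_n\ge\exp(-c\tau_m^{\,n})$. ∎

## 7. Applications to optimal control

Consider the system

$$\dot y(t)=E(t)y(t)+\sum_{j=1}^kb_j(t)u_j(t),\qquad y(0)=y_0,\qquad|u_j(t)|\le1,\qquad t\in[0,t_f],$$

with $E\in C^1$ and $b_j\in C^2$. Player $j$ chooses $u_j$ to minimize $\phi_j(y(t_f))$, where $\phi_j\in C^3$. Let $\Psi$ be the transition matrix, and identify $\Omega$ with $k$ disjoint copies of $[0,t_f]$ in $\mathbb R$. The first-order conditions for an open-loop Nash equilibrium form VIP (1) with

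$$(Au)_j(t)=\big\langle\Psi(t_f,t)b_j(t),\ \nabla\phi_j(y(t_f))\big\rangle.\tag{24}$$

This operator is monotone if all the $\phi_j$ equal one convex function, which is the control problem of [6]. It is also monotone for two-player zero-sum games that are convex-concave in the controls.

**Corollary 7.1.** *Suppose that (24) is monotone on $C$. Suppose also that, at a solution, the switching functions have $m\ge1$ zeros in total, all simple and in $(0,t_f)$. Then Algorithm 2 converges from every admissible control. It reaches $L^1$-accuracy $\varepsilon$ with $\log_{\tau_m}\log(1/\varepsilon)+O(1)$ evaluations of (24).*

*Proof.* The terminal state is an affine function of $u$ with the $C^2$ kernel $\Psi(t_f,t)b_j(t)$. This gives the Lipschitz bound in Assumption 1.1(a). Taylor's formula for $\nabla\phi_j$ gives Assumption 1.2(b). Simplicity of the zeros gives Assumptions 1.2(a) and 1.1(b). Now apply Theorem 5.4(i). ∎

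The corollary covers all three control examples of [6]. The harmonic oscillator has $\sigma(t)=-\cos t$ on $[0,3\pi]$. The other two have nonzero affine switching functions with one interior zero, so the order is at least the golden ratio.

**Remark 7.2.** For the oscillator, $A\equiv\sigma$. Start (2) at $z_{-1}=z_0=0$, with $\theta\in[0,1)$ and $\lambda_k\le\lambda_0$. Pointwise nonexpansiveness of $P_C$ gives $|z_{k+1}-z_k|\le\lambda_0|\sigma|/(1-\theta)$. Hence $|z_k|\le\frac12$ wherever $|\sigma|\le(1-\theta)/(2k\lambda_0)$, and so $\|z_k-u^*\|_1\ge c/k$. The method of [6] thus needs at least $c/\varepsilon$ iterations on this example.

## 8. Final remarks

One projection method attains the best possible deterministic rate for monotone bang-bang VIPs in each of the three regimes considered. Under Assumption 1.2 with $d=1$, the optimal order depends only on the number of switching times.

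The results have the following limits.

- The superlinear rates are asymptotic and assume exact evaluations in function space.
- The lower bound $\tau_m$ concerns the full class defined by Assumptions 1.1 and 1.2. Smoother operators, or gradient operators with $m\ge2$, may allow higher orders.
- A running cost on a directly actuated state generally violates Assumption 1.2(b), because the derivative of the kernel jumps on the diagonal. For such problems we obtain only the linear rate of Theorem 4.2.
- The endpoint $\theta=1$ raised in [6] is not covered.
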